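# Uncapacitated Facility Location with Arbitrary Monotone Connection Costs: An Optimal Algorithm for Growth at Least 10

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the uncapacitated facility location (UFL) problem in which a client at distance $r$ from its facility pays $g(r)$, for an arbitrary non-decreasing function $g$. The growth of $g$ is the least $\tau$ such that $g(3r)\le\tau g(r)$ for all $r$. Let $\gamma_\tau$ be the root of $\gamma=1+(\tau-1)e^{-\gamma}$. We give a $(\gamma_\tau+\epsilon)$-approximation algorithm for every $g$ of finite growth $\tau\ge10$. This is best possible for each such $g$ unless $\mathbf P=\mathbf{NP}$, so the approximability depends on $g$ only through its growth. For $3\le\tau<10$, our ratio is within $0.06+\epsilon$ of the lower bound. The same guarantees hold for non-metric costs in which a connection costs at most $\tau$ times the largest edge of any three-edge detour. For $\tau\ge10$ and $\gamma\ge1$, we also show that the bifactor guarantee $(\gamma,1+(\tau-1)e^{-\gamma})$ against the natural LP is achievable if and only if $\gamma\ge\gamma_\tau$.

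*Keywords:* Approximation, Facility Location Problem, LP Rounding

## 1. Introduction

An instance of the UFL problem consists of a set $\mathcal F$ of facilities with opening costs $f_i\ge0$, a set $\mathcal C$ of clients, and connection costs $c_{i,j}\ge0$. We look for a non-empty set $S\subseteq\mathcal F$ minimizing $\sum_{i\in S}f_i+\sum_{j\in\mathcal C}\min_{i\in S}c_{i,j}$. For unrestricted costs, the problem has a logarithmic approximation [10] and contains set cover.

For metric costs, Shmoys, Tardos and Aardal [14] obtained the first constant ratio. Chudak and Shmoys [4] combined clustering with independent sampling. Byrka and Aardal [1] refined this approach to reach $1.5$, and Li [12] reached $1.488$ by choosing the scaling factor at random. Guha and Khuller [8] proved a lower bound of $1.463$. The gap was recently closed by OpenAI's analysis [13] of iterative rounding (see [2]); Hajiaghayi, Mahdian and Mirrokni [9] attain the threshold exactly.

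These algorithms charge a detour to the sum of its three edges. Fernandes, Meira, Miyazawa and Pedrosa [6] extended this reasoning to costs that satisfy the three-edge triangle inequality up to a factor $\sigma$. They obtained the optimal ratio for $\sigma$ above roughly $2.62$, which includes squared metrics. Many costs do not behave like a sum: zone tariffs, service-level penalties and S-shaped distance decay are examples. For such costs we only know that a detour is not much more expensive than its *largest* edge.

**Definition 1 (growth).** An instance has *growth at most $\tau$* if it comes with numbers $d(i,j)\ge0$ such that, for some $\lambda\ge1$ and some non-decreasing functions $g_j:[0,\infty)\to[0,\infty)$, we have $c_{i,j}=g_j(d(i,j))$ and

$$d(i,j)\le\lambda\max\{d(i',j),d(i',j'),d(i,j')\},\qquad g_j(\lambda r)\le\tau g_j(r)\tag{1}$$

for all facilities $i,i'$, clients $j,j'$ and $r\ge0$.

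There are two main examples. In the first, $d$ is a metric and $\lambda=3$; each client may have its own function $g_j$. In the second, $d=c$ is any cost matrix satisfying the first inequality with $\lambda=\tau$. Every positive cost matrix is of this kind for some $\tau$.

We use the natural LP relaxation

$$\min\ \sum_if_iy_i+\sum_{i,j}c_{i,j}x_{i,j}\quad\text{s.t.}\quad\sum_ix_{i,j}=1\ \ \forall j,\qquad0\le x_{i,j}\le y_i\le1\ \ \forall i,j.$$

For a feasible solution, write $F=\sum_if_iy_i$, $C_j=\sum_ic_{i,j}x_{i,j}$ and $C=\sum_jC_j$. For $\tau>1$, let $\gamma_\tau$ be the root of $\gamma=1+(\tau-1)e^{-\gamma}$. Thus $\gamma_3\approx1.463$, $\gamma_{10}\approx2.101$, and $\gamma_\tau$ grows like $\ln\tau$. Define

$$\rho_\tau=\begin{cases}\gamma_\tau&\tau\ge10,\\ \gamma_\tau+0.06&3\le\tau<10.\end{cases}$$

Our main result is the following.

**Theorem 2.** *Let $\tau\ge3$ and $\gamma\ge\rho_\tau$. There is a random rounding $R(\gamma)$ that turns any feasible LP solution of an instance of growth at most $\tau$ into a set $S$ such that*

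1. *$\Pr[i\in S]\le\gamma y_i$ for every facility $i$, and $|S|\le\lceil\gamma\sum_iy_i\rceil$ always;*
2. *$\Pr[S\cap Z=\emptyset]\le\exp(-\gamma\sum_{i\in Z}y_i)$ for every $Z\subseteq\mathcal F$;*
3. *$\mathbb E[\min_{i\in S}c_{i,j}]\le\gamma C_j$ for every client $j$.*

*The rounding sees only $\gamma$, $y$ and the order of the numbers $d(i,j)$. For rational $\gamma$ and $\tau$, it runs in polynomial time, and a solution of cost at most $\gamma(F+C)$ can also be found deterministically in polynomial time.*

So a single random solution is good for all functions $g_j$ of growth at most $\tau$ at once. For comparison, these instances have $\sigma\le\tau$ in the sense of [6], and that result gives the ratio $\gamma_{3\tau}$. At $\tau=10$ this is about $2.79$, against our $2.101$.

The reduction of Guha and Khuller supplies a matching lower bound for each individual function. For a non-decreasing $g$, let $\tau(g)$ be the least $\tau$ with $g(3r)\le\tau g(r)$ for all $r$.

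**Theorem 3.** *Fix a non-decreasing $g$ with $3\le\tau(g)<\infty$, and consider UFL with costs $g(d(i,j))$ for a metric $d$, where the costs are given in the input. For every $\epsilon>0$, there is a $(\rho_{\tau(g)}+\epsilon)$-approximation algorithm, and there is no $(\gamma_{\tau(g)}-\epsilon)$-approximation algorithm unless $\mathbf P=\mathbf{NP}$. In particular, if $\tau(g)\ge10$, the approximation threshold is exactly $\gamma_{\tau(g)}$.*

We do not determine the threshold for $\tau(g)<10$. For the linear function, our ratio is about $1.523$ and does not improve on [12, 13].

Say that $(\gamma_f,\gamma_c)$ is *achievable for growth $\tau$* if, for every instance of growth at most $\tau$ and every feasible LP solution, some integral solution costs at most $\gamma_fF+\gamma_cC$.

**Theorem 4.** *For $\tau\ge10$ and $\gamma\ge1$, the pair $(\gamma,1+(\tau-1)e^{-\gamma})$ is achievable for growth $\tau$ if and only if $\gamma\ge\gamma_\tau$. The "only if" part holds for all $\tau>1$, even for a metric $d$ and a single step function $g$.*

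The linear case is solved in [9, 13] by proving the bifactor guarantee at $\gamma=1$ and then opening more facilities. Theorem 4 shows that this route is closed for general costs: the guarantee is false at every point before the one we need.

The difficulty can be seen in Li's terms. He describes a client by its characteristic function, the distribution of its fractional connection distance, and decomposes it into threshold functions [12]. For a general $g$, every threshold matters separately. Independent sampling misses a ball of volume $a$ with probability $e^{-a}$, which exceeds $1-a$, and at $\gamma=\gamma_\tau$ there is no slack to pay for the difference. So nearby facilities must repel each other at every scale. Meanwhile, no set may be missed more often than under independent sampling, and every client needs a backup.

We meet these requirements by forming bundles of volume $1/2$, sampling one token from each bundle, and pairing the tokens greedily. Bundling followed by greedy matching is due to Charikar and Li [3], who match the bundles themselves. The key change is that we match *after* sampling, so the pairs adapt to collisions at all scales. Letting two nearby units compete for one place is also the idea of the local pivotal method in survey sampling [7]. The step itself is a case of dependent rounding [15].

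Section 2 describes the algorithm, and Section 3 proves Theorem 2. Section 4 proves Theorems 3 and 4.

## 2. The Algorithm $R(\gamma)$

The *volume* of $Z\subseteq\mathcal F$ is $\mathsf{vol}(Z)=\gamma\sum_{i\in Z}y_i$. For a client $j$ and $r\in\{d(i,j):i\in\mathcal F\}$, the *ball* of radius $r$ around $j$ is $\{i:d(i,j)\le r\}$. We fix one ordering of all balls of all clients by non-decreasing radius. To *scan* the balls means to go through them in this order.

1. **Bundling.** Start with the residual vector $z=\gamma y$ and scan the balls. While the current ball has residual volume at least $1/2$, choose a vector $0\le Q\le z$ supported on the ball with total exactly $1/2$, and subtract it from $z$. We call $Q$ a *bundle*. The final residual vector has total less than $1/2$; it forms one last, incomplete bundle.
2. **Sampling.** Each bundle $Q$ independently places at most one *token*, at facility $i$ with probability $2Q_i$. A complete bundle always places its token.
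3. **Pairing.** Scan the balls again. While the current ball contains two unpaired tokens, pair them. At most one token stays unpaired, since the last ball is $\mathcal F$.
4. **Opening.** From each pair, independently choose one token uniformly at random and open its facility. Open the facility of the unpaired token, if there is one, with probability $1/2$.

Write $Q(Z)=\sum_{i\in Z}Q_i$, and let $N(Z)$ be the number of tokens in $Z$. The next claim is immediate from (1).

**Claim 5.** *Let $A$ be the ball of radius $r$ around $j$. If a ball $A'$ meets $A$ and is scanned no later than $A$, then $d(i,j)\le\lambda r$ for every $i\in A'$.*

**Claim 6.** *Given the tokens, a set $Z$ contains no open facility with probability at most $2^{-N(Z)}$.*

*Proof.* If two tokens in $Z$ are paired together, one of them is opened. Otherwise the tokens in $Z$ are chosen independently, each with probability $1/2$. $\square$

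Each token is chosen with probability $1/2$, and there are at most $\lceil2\gamma\sum_iy_i\rceil$ tokens. This gives part 1 of Theorem 2. Part 2 follows from Claim 6 and

$$\mathbb E\big[2^{-N(Z)}\big]=\prod_Q(1-Q(Z))\le e^{-\mathsf{vol}(Z)}.$$

## 3. Upper-Bounding the Expected Connection Cost of a Client

Fix a client $j$. Throughout this section we write

$$E=e^{-\gamma},\qquad K=\gamma-1+E,\qquad\eta=\frac{\gamma-1}{\tau-1}.$$

Since $\gamma\ge\rho_\tau$, we have $\gamma\ge1.5$, $K\ge0.72$ and

$$\tau E\le K\le\tau\eta.\tag{2}$$

### 3.1. Reduction to a Geometric Sequence of Balls

For $t>0$, let $A(t)=\{i:c_{i,j}\le t\}$. This set is empty or is a ball around $j$. By Claim 5 and (1),

$$\text{a ball that meets }A(t)\text{ and is scanned no later than }A(t)\text{ lies inside }A(\tau t).\tag{3}$$

Define

$$m(t)=\mathbb E\left[2^{-N(A(t))}\,\mathbf 1\{N(A(t/\tau))\le1\}\right].$$

**Lemma 7.** $\Pr[S\cap A(t)=\emptyset]\le m(t)$.

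*Proof.* Suppose $A(t/\tau)$ contains two tokens. After this ball is scanned, one of its tokens is paired. The pair was formed in a ball that meets $A(t/\tau)$ and was scanned no later. By (3), both tokens of the pair lie in $A(t)$, so $A(t)$ contains an open facility. In the other case we use Claim 6. $\square$

The expected connection cost of $j$ is therefore at most $\int_0^\infty m(t)\,dt$. On the other hand, $\gamma C_j\ge\int_0^\infty(\gamma-\mathsf{vol}(A(t)))^+dt$. Every $t>0$ can be written uniquely as $t_0\tau^k$ with $t_0\in[1,\tau)$ and $k\in\mathbb Z$. Fix $t_0$ and put

$$A_k=A(t_0\tau^k),\qquad m_k=m(t_0\tau^k),\qquad e_k=m_k-(\gamma-\mathsf{vol}(A_k))^+.$$

For part 3 of Theorem 2, it suffices to show that

$$\sum_{k\in\mathbb Z}\tau^ke_k\le0\tag{4}$$

for every $t_0$, since we can then integrate over $t_0$. We will bound the tails

$$U_k=\sum_{i\ge k}\tau^{i-k}e_i=e_k+\tau U_{k+1}.$$

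**Definition 8 (old and young bundles).** Let $A$ be one of the sets $A_k$. A bundle $Q$ is *old* for $A$ if $Q(A)>0$ and $Q$ was created before or during the scan of $A$. All other bundles are *young*. We call $A$ *light* if it has at most one old bundle, and *heavy* otherwise. The empty set is light.

**Definition 9 ($P$, $\delta$ and $\Lambda$).** Let

$$P(A)=\prod_Q(1-Q(A)),\qquad\Lambda(A)=P(A)-1+\mathsf{vol}(A).$$

Consider independent events, one for each bundle, of probability $2Q(A)$ if $Q$ is old and $Q(A)$ if $Q$ is young. Let $\delta(A)$ be the probability that at least two of them occur.

The quantity $\Lambda(A)\ge0$ is what we lose on $A$ compared with the ideal probability $1-\mathsf{vol}(A)$. The next lemma shows that $\delta(A)$ is what we gain one scale later.

**Lemma 10.** *The young bundles have total volume less than $1/2$ in $A_k$. The old bundles of $A_k$ are supported inside $A_{k+1}$. Moreover,*

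$$m_{k+1}\le P(A_{k+1})\,(1-\delta(A_k)).\tag{5}$$

*Proof.* The young volume is the residual volume of $A_k$ just after its scan. The second statement follows from (3).

For (5), let $\alpha=Q(A_k)$ and $\beta=Q(A_{k+1})$ for a bundle $Q$. Give an outcome of $Q$ weight $1/2$ if its token lies in $A_{k+1}$, and weight $1$ otherwise. The expected weight is $1-\beta$, of which the outcomes with a token in $A_k$ contribute $\alpha$. Hence $m_{k+1}$ equals $P(A_{k+1})$ times the probability that at most one of several independent events occurs, where the event of $Q$ has probability $\alpha/(1-\beta)$. This probability is at least $\alpha$. For an old bundle it equals $2\alpha$, because $\beta=1/2$. $\square$

If $A_k$ is heavy, then so is $A_{k+1}$. Moreover, $A_{k+1}$ then always contains two tokens, and therefore

$$m_i=0\quad\text{for all }i\ge k+2.\tag{6}$$

### 3.2. Light Balls

**Lemma 11.** *If $A$ is light, then $\mathsf{vol}(A)<1$, $P(A)\ge1/4$, $\Lambda(A)\le0.36$ and*

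$$\Lambda(A)\le\min\{1.19\,\delta(A),\ \ 0.75\,\delta(A)+0.04,\ \ 0.53\,\delta(A)+0.096\}.$$

*Proof.* Let $x\le1/2$ be the volume of the old bundle in $A$, or $0$ if there is none. Let $\ell<1/2$ be the young volume. Then $\mathsf{vol}(A)=x+\ell<1$ and $P(A)\ge(1-x)(1-\ell)\ge1/4$.

Let $M$ count the young events of Definition 9 that occur, and put $q_k=\Pr[M\ge k]$. If $\xi_Q$ is the indicator of the event of $Q$, then

$$(k+1)q_{k+1}\le\mathbb E[M\,\mathbf 1\{M\ge k+1\}]=\sum_{Q\text{ young}}Q(A)\Pr[M-\xi_Q\ge k]\le\ell q_k\le q_k/2.$$

In particular, $q_1\ge4q_2$. Let $L=\ell-q_1=\sum_{k\ge2}q_k$. We have

$$L\le q_2\left(1+\tfrac16+\tfrac1{48}+\tfrac1{480}+\cdots\right)\le1.19\,q_2,\qquad L\le e^{-\ell}-1+\ell\le0.1066.\tag{7}$$

Now $\Lambda(A)=L+xq_1\le0.36$ and $\delta(A)=q_2+2x(q_1-q_2)$.

For $c\ge1/2$, the quantity $\Lambda(A)-c\,\delta(A)$ is affine in $x$. At $x=0$ it equals $L-cq_2$. At $x=1/2$ it equals $L-(c-\frac12)q_1\le L-(4c-2)q_2$. By (7),

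$$\Lambda(A)-c\,\delta(A)\le0.1066\left(1-\frac{\min\{c,4c-2\}}{1.19}\right)^+.$$

Take $c=1.19$, $0.75$ and $0.53$. $\square$

### 3.3. Heavy Balls

A heavy ball does not have a guaranteed backup at the next scale, so we need a trade-off. If its volume is concentrated in few bundles, it is missed less often than under independent sampling. If its volume is spread over many bundles, they all lie in the next ball, which is then rarely missed.

The following two functions measure the gain and the risk. For an integer $n\ge3$ and $1\le X\le n/2$, let

$$G=1-e^X\Big(1-\frac Xn\Big)^n,$$

$$H=2^{-n}(X-0.276)\,e^{2X}\Big(1-\frac{2X}n\Big)^{n-1}\Big(\frac32+\Big(2-\frac3n\Big)X\Big).$$

**Claim 12.** *We have $H\le\min\{G,0.186\}$. If $X\ge1.6$, then $H\le0.55\,G$.*

*Proof.* The function $G$ increases with $X$, and

$$G\ge1-e^{-X^2/(2n)}\ge\frac{X^2}{2n+X^2}\ge\frac1{2n+1}.\tag{8}$$

For fixed $n$, the function $\ln H$ is concave in $X$, so it lies below its tangent at any point $X_0$. This gives the following bounds on the whole range $1\le X\le n/2$.

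| $n$ | $X_0$ | $H$ at $X_0$ | slope of $\ln H$ at $X_0$ | bound on $H$ | bound on $G$ |
|---|---|---|---|---|---|
| 3 | 1 | $\le0.186$ | in $[-0.22,0]$ | $\le0.186$ | $\ge0.194$ |
| 4 | 1.2 | $\le0.1223$ | in $[-0.252,0]$ | $\le0.129$ | $\ge0.139$ |
| 5 | 1.3 | $\le0.076$ | in $[0,0.065]$ | $\le0.083$ | $\ge1/11$ |

For $n\ge6$, put $p=2X/n$. We use

$$(X-0.276)(1.5+2X)\le2.55X^2,$$

$$e^{np}(1-p)^{n-1}\le e^{-(n-1)p^2/2}\,e^{p-5p^3/3}\le e^{-(n-1)p^2/2}\,e^{0.3},$$

and $p^2e^{-(n-1)p^2/2}\le\frac2{e(n-1)}$. Together these give

$$H\le2^{-n}\cdot\frac{2.55\,n^2}4\cdot\frac{2e^{0.3}}{e(n-1)}\le0.76\,n\,2^{-n}\le\frac1{2n+1}.$$

Thus $H\le1/(2n+1)$ for all $n\ge5$, and the first statement follows.

If $X\ge1.6$, then $n\ge4$. By (8), $G\ge0.242$ for $n=4$ and $G\ge2/(2n+1)$ for $n\ge5$. The second statement follows. $\square$

We will also use a theorem of Hoeffding [11, Theorem 4]. If $n$ independent events have probabilities summing to $np\ge2$, then at most one of them occurs with probability at most $(1-p)^n+np(1-p)^{n-1}$.

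**Lemma 13.** *Let $A_h$ be heavy and $0\le\delta\le\delta(A_{h-1})$. Then $U_h\le E(1-0.814\,\delta)$. If also $\gamma\ge2.1$ and $\delta\le0.45$, then $U_h\le E(1-\delta)$.*

*Proof.* Let $x_1,\dots,x_n$ be the volumes of the $n\ge2$ old bundles in $A_h$, and let $X=\sum_sx_s$. Let $\alpha_1,\alpha_2,\dots$ be the volumes of the young bundles in $A_h$, with sum $\ell<1/2$. For $n$ independent events of probabilities $2x_s$, let $p_0$ and $p_1$ be the probabilities that none and exactly one occurs. Put

$$\bar P=e^{-\ell}\prod_s(1-x_s),\qquad R=(1+\ell)p_0+p_1.$$

By (5), $e_h\le(1-\delta)\bar P-(\gamma-X-\ell)^+$.

Next we bound $e_{h+1}$. Let $b=\mathsf{vol}(A_{h+1})$ and $b_0=n/2+\ell$. The old bundles lie entirely in $A_{h+1}$, so $b\ge b_0$. Using $1-\beta\le(1-\alpha)e^{-(\beta-\alpha)}$ for each young bundle, we get

$$P(A_{h+1})\le2^{-n}e^{-(b-b_0)}\prod_u(1-\alpha_u).$$

Hence (5) gives $m_{h+1}\le De^{-(b-b_0)}$, where

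$$D=2^{-n}\prod_u(1-\alpha_u)^2\left[p_0\Big(1+\sum_u\frac{\alpha_u}{1-\alpha_u}\Big)+p_1\right]\le1.$$

Since $\alpha_u\le\ell$, we have

$$1+\sum_u\frac{\alpha_u}{1-\alpha_u}=1+\ell+\sum_u\frac{\alpha_u^2}{1-\alpha_u}\le(1+\ell)\prod_u\frac1{1-\alpha_u^2}.$$

Together with $\frac{1-\alpha}{1+\alpha}\le e^{-2\alpha}$, this yields $D\le2^{-n}e^{-2\ell}R$.

As a function of $b\ge b_0$, the expression $De^{-(b-b_0)}-(\gamma-b)^+$ is maximized at $b=\max\{b_0,\gamma\}$. By (6), $U_{h+2}\le0$. Therefore

$$U_h\le\Phi:=(1-\delta)\bar P-(\gamma-X-\ell)^++\tau\,2^{-n}e^{-2\ell-(\gamma-b_0)^+}R.$$

Regard $\Phi$ as a function of $(x_1,\dots,x_n)\in[0,1/2]^n$, with $n$ and $\ell$ fixed. Both $\bar P$ and $R$ are non-increasing in each $x_s$, so we may assume $X+\ell\le\gamma$. On this region, $\Phi$ is affine in each $x_s$. While $X+\ell<\gamma$ and some $x_s$ lies strictly between $0$ and $1/2$, move that coordinate as far as the region allows, in a direction in which $\Phi$ does not decrease. We end in one of two cases.

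*Case 1: $X+\ell=\gamma$.* Then $X>1$, so $n\ge3$. By the inequality of arithmetic and geometric means, $\bar P\le E(1-G)$ and $p_0\le(1-2X/n)^n$. By Hoeffding's theorem,

$$R=\ell p_0+(p_0+p_1)\le\Big(1-\frac{2X}n\Big)^{n-1}\Big(\frac32+\Big(2-\frac3n\Big)X\Big).$$

Since $\gamma\le X+1/2$, we have $\tau E\le K\le X-\frac12+e^{-3/2}\le X-0.276$. Also $\tau e^{-2\ell}=E\cdot\tau E\cdot e^{2X}$. Hence

$$\Phi\le E\big[(1-\delta)(1-G)+H\big].$$

By Claim 12, the bracket is at most $(1-\delta)(1-H)+H\le1-0.814\,\delta$. If $\gamma\ge2.1$ and $\delta\le0.45$, then $X\ge1.6$ and $H\le(1-\delta)G$, so the bracket is at most $1-\delta$.

*Case 2: every $x_s$ is $0$ or $1/2$.* We show that $\Phi\le(1-\delta)E$. Let $a=X+\ell\le\gamma$, and let $w$ be the number of coordinates equal to $1/2$.

If $w\ge2$, then $R=0$. The bound follows from $\bar P-E\le e^{-a}-e^{-\gamma}\le\gamma-a$.

If $w\le1$, then $\bar P>0.3>E$. The last term of $\Phi$ is at most $\tau E(\sqrt e/2)^ne^{-\ell}R\le0.68Ke^{-\ell}R$. So

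$$\Phi-(1-\delta)E\le(\bar P-1+a)-K(1-0.68e^{-\ell}R).$$

Recall that $K\ge0.72$ and $e^{-\ell}+\ell\le1.107$.

- For $w=0$, we have $e^{-\ell}R=e^{-\ell}(1+\ell)\le1$. The right side is at most $0.107-0.32K<0$.
- For $w=1$, we have $R=1$ and $\bar P=e^{-\ell}/2$. The right side is at most $0.99e^{-\ell}+\ell-1.22<0$. $\square$

### 3.4. Proof of Theorem 2

For large $k$, we have $A_k=\mathcal F$, whose volume exceeds $1$. So $A_k$ is heavy, and by (6), $e_k=0$ for all large $k$. If every $A_k$ is heavy, then every $m_k$ is zero and (4) holds. Otherwise, let $h$ be the smallest index such that $A_h$ is heavy.

Let $\pi=0$ if $\tau\ge10$, and $\pi=0.02$ otherwise.

**Lemma 14.** *For every $k\le h$, we have $\tau U_k\le\tau\eta-\Lambda(A_{k-1})-\pi$.*

*Proof.* We use downward induction on $k$. For the base case $k=h$, write $\Lambda=\Lambda(A_{h-1})$.

Suppose $\tau\ge10$. Then $\gamma>2.1$ and $K>1.19$. By Lemma 11, the number $\delta=\Lambda/1.19$ is at most $\min\{\delta(A_{h-1}),0.45\}$. Lemma 13 and (2) give

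$$\tau U_h\le\tau E(1-\delta)\le K(1-\delta)\le\tau\eta-\Lambda.$$

Suppose $3\le\tau<10$, and let $\delta=\delta(A_{h-1})$. By Lemma 13, it suffices to show

$$\tau E(1-0.814\,\delta)\le\tau\eta-\Lambda-0.02.$$

For fixed $\delta$ and $\Lambda$, this only gets easier as $\gamma$ increases, so we check it at $\gamma=\gamma_\tau+0.06$. There

$$\tau E=e^{-0.06}(\gamma_\tau-1+e^{-\gamma_\tau})\ge0.654.$$

By Lemma 11, the left side is at most $\tau E-0.53\,\delta\le\tau E+0.096-\Lambda$. It remains to see that $\tau(\eta-E)\ge0.116$. We have

$$\tau(\eta-E)=\frac\tau{\tau-1}\Big(0.06+(\gamma_\tau-1)(1-e^{-0.06})\Big)\ge\frac{\tau\gamma_\tau}{\tau-1}\,(1-e^{-0.06}).$$

The inequality $\tau\gamma_\tau/(\tau-1)\ge2$ is equivalent to $\gamma_\tau e^{-\gamma_\tau}\ge(2-\gamma_\tau)(\gamma_\tau-1)$. This is trivial for $\gamma_\tau\ge2$. For $\gamma_\tau<2$, the left side exceeds $2e^{-2}>1/4$, and the right side is at most $1/4$. Thus $\tau(\eta-E)\ge2(1-e^{-0.06})>0.116$.

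For the induction step, let $k<h$, so that $A_k$ and $A_{k-1}$ are light. By (5), the induction hypothesis and the identity $1-\gamma+\tau\eta=\eta$,

$$\begin{aligned}U_k&\le P(A_k)\big(1-\delta(A_{k-1})\big)-\gamma+\mathsf{vol}(A_k)+\tau\eta-\Lambda(A_k)-\pi\\&=\eta-\pi-P(A_k)\,\delta(A_{k-1}).\end{aligned}$$

Since $P(A_k)\ge1/4$, it suffices to have

$$\Lambda(A_{k-1})\le\frac\tau4\,\delta(A_{k-1})+(\tau-1)\pi.$$

This follows from Lemma 11. We use its first bound when $\tau\ge10$, and its second bound otherwise. $\square$

Thus $U_k\le\eta$ for all $k\le h$. The sum in (4) is the limit of $\tau^kU_k$ as $k\to-\infty$, so it is at most $0$. This proves part 3.

It remains to remove the randomness. Write $A_j(t)$ for the set $A(t)$ of client $j$, and consider

$$W=\frac12\sum_if_i\,N(\{i\})+\sum_j\int_0^\infty2^{-N(A_j(t))}\,\mathbf 1\{N(A_j(t/\tau))\le1\}\,dt.$$

Given the tokens, $W$ bounds the expected total cost, by the proof of Lemma 7. We have shown that $\mathbb E[W]\le\gamma(F+C)$.

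The integrands change only at the points $c_{i,j}$ and $\tau c_{i,j}$, and they vanish for large $t$. Their conditional expectations, given the tokens of some bundles, are computable by the product formula in the proof of Lemma 10. So we can fix the tokens one at a time without increasing the expectation of $W$. We then fix the choices in step 4 in the same way, since the probability of missing $A_j(t)$ is a product over these independent choices. This finishes the proof of Theorem 2.

The constant $10$ comes from the comparison $K>1.19$ in Lemma 14. Its source is a light ball whose volume, almost $1/2$, is scattered over many young bundles. We leave open whether a different rounding attains $\gamma_\tau$ for smaller growth.

## 4. Tightness of the Guarantees

### 4.1. Proof of Theorem 3

The algorithm is given by Theorem 2, with rational parameters slightly above $\tau(g)$ and $\rho_{\tau(g)}$. The lower bound is the argument of [8], used for relaxed metrics in [6]. We include it for completeness. It rests on the theorem of Dinur and Steurer [5] that, for every $\epsilon>0$, set cover on $n$ elements is NP-hard to approximate within $(1-\epsilon)\ln n$.

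Choose $r$ such that $g(r)>0$ and $\tau'=g(3r)/g(r)>1$ is close to $\tau(g)$. Scale the costs so that $g(r)=1$, and let $\gamma=\gamma_{\tau'}$. Suppose we have an $\alpha$-approximation algorithm with $1\le\alpha<\gamma$.

Take a set cover instance and guess its optimum $k$. In each round, the sets are the facilities and the $n'$ uncovered elements are the clients. An element is at distance $r$ from the sets containing it and at distance $3r$ from the others. These distances extend to a metric. Each facility costs $(\gamma-1)n'/k$, so the optimum is at most $\gamma n'$.

If the algorithm opens $tk$ sets and leaves $un'$ elements uncovered, then

$$(\gamma-1)t+1+(\tau'-1)u\le\alpha\gamma.$$

In particular, $t\le T:=\alpha\gamma/(\gamma-1)$. If $u>0$, then

$$(\tau'-1)u=(\gamma-1)e^{\gamma+\ln u}\ge(\gamma-1)(1+\gamma+\ln u).$$

This gives $t+c\le\ln(1/u)$, where $c=\gamma(\gamma-\alpha)/(\gamma-1)>0$. Hence each round makes progress, and $t\le\frac T{T+c}\ln(1/u)$.

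Repeating until $u=0$, we cover all $n$ elements with at most $k\big(\frac T{T+c}\ln n+T\big)$ sets. This implies $\mathbf P=\mathbf{NP}$. $\square$

### 4.2. Proof of Theorem 4

Let $\tau\ge10$ and $\gamma=\gamma_\tau+s$ with $s\ge0$. Run $R(\gamma_\tau)$, and then open each facility $i$ independently with probability $1-e^{-sy_i}$. The expected opening cost is at most $\gamma F$.

The second step misses a set of $y$-value $Y$ with probability

$$e^{-sY}\le e^{-s}+(1-e^{-s})(1-Y)^+.$$

Integrating over the sets $A_j(t)$, the expected connection cost of $j$ is at most

$$e^{-s}\gamma_\tau C_j+(1-e^{-s})C_j=\big(1+(\tau-1)e^{-\gamma}\big)C_j.$$

For the converse, let $\tau>1$ and $1\le\gamma<\gamma_\tau$. Put $\rho=1+(\tau-1)e^{-\gamma}$, so that $\rho>\gamma$. Let $g$ equal $1$ on $[0,1]$, $\tau$ on $(1,3]$ and $\tau^2$ beyond. Its growth is $\tau$.

We choose, in this order, a small rational $q>0$, a large integer $w$, a large integer $k$ with $qk$ integral, and a large integer $m$. The facilities are a set $V$ of size $m$ and one more facility $i_0$. There are two kinds of clients. Within each kind the clients have equal weights, which can be simulated by copying clients and scaling the opening costs.

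1. For every $k$-subset of $V$, there is a client at distance $1$ from that subset, $3$ from the rest of $V$, and $5$ from $i_0$. These clients have total weight $w$.
2. For every $(1-q)k$-subset of $V$, there is a client at distance $1$ from $i_0$, $3$ from that subset, and $5$ from the rest of $V$. These clients have total weight $1$.

No pair at distance $5$ is joined by a path of edges of length $1$, so the distances extend to a metric. Opening $i_0$ costs $f_0$, and opening a facility of $V$ costs $f_1k/m$, where

$$f_0=(\tau-1)\big(1+\tau e^{-(1-q)\gamma}\big),\qquad f_1=w(\tau-1)e^{-\gamma}.$$

Setting $y_{i_0}=q$ and $y_i=1/k$ on $V$ gives a feasible LP solution with

$$F=qf_0+f_1,\qquad C=w+q+(1-q)\tau.$$

Consider an integral solution opening $tm/k$ facilities of $V$. The fractions of the two kinds of clients whose subsets contain no open facility are $e^{-t}$ and $e^{-(1-q)t}$, up to an error that vanishes uniformly in $t$ as $m$ and $k$ grow. Let

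$$\psi(t)=f_1t+w\big(1+(\tau-1)e^{-t}\big).$$

Up to a vanishing error, the solution costs at least

$$\psi(t)+1+f_0\quad\text{if }i_0\text{ is open},\qquad\psi(t)+1+(\tau-1)\big(1+\tau e^{-(1-q)t}\big)\quad\text{otherwise}.$$

The function $\psi/w$ does not depend on $w$, is strictly convex, and is minimized at $t=\gamma$. Also $\psi(\gamma)=\gamma f_1+\rho w$. Hence, as $w\to\infty$, both expressions are at least $\psi(\gamma)+1+f_0-o(1)$, uniformly in $t$.

Up to an arbitrarily small error, the optimum therefore exceeds $\gamma F+\rho C$ by at least

$$\Delta(q)=1+(1-\gamma q)(\tau-1)\big(1+\tau e^{-(1-q)\gamma}\big)-\rho\big(q+(1-q)\tau\big).$$

A direct calculation gives $\Delta(0)=0$ and $\Delta'(0)=(\tau-1)(\rho-\gamma)>0$. So $\Delta(q)>0$ for small $q$, and $(\gamma,\rho)$ is not achievable. $\square$

## References

[1] J. Byrka and K. Aardal. An optimal bifactor approximation algorithm for the metric uncapacitated facility location problem. *SIAM J. Comput.*, 39(6):2212–2231, 2010.

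[2] J. Byrka, Y. Guo, Y. S. Hu, S. Li, Y. Shin, P. Vajanopath, C. Wan, and Z. Wang. Iterative randomized rounding for $k$-median in general and Euclidean metrics. arXiv:2610.31229, 2026.

[3] M. Charikar and S. Li. A dependent LP-rounding approach for the $k$-median problem. In *ICALP*, pages 194–205, 2012.

[4] F. A. Chudak and D. B. Shmoys. Improved approximation algorithms for the uncapacitated facility location problem. *SIAM J. Comput.*, 33(1):1–25, 2003.

[5] I. Dinur and D. Steurer. Analytical approach to parallel repetition. In *STOC*, pages 624–633, 2014.

[6] C. G. Fernandes, L. A. A. Meira, F. K. Miyazawa, and L. L. C. Pedrosa. A systematic approach to bound factor-revealing LPs and its application to the metric and squared metric facility location problems. *Math. Program.*, 153:655–685, 2015.

[7] A. Grafström, N. L. P. Lundström, and L. Schelin. Spatially balanced sampling through the pivotal method. *Biometrics*, 68(2):514–520, 2012.

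[8] S. Guha and S. Khuller. Greedy strikes back: Improved facility location algorithms. *J. Algorithms*, 31(1):228–248, 1999.

[9] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[10] D. S. Hochbaum. Heuristics for the fixed cost median problem. *Math. Program.*, 22:148–162, 1982.

[11] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27(3):713–721, 1956.

[12] S. Li. A 1.488 approximation algorithm for the uncapacitated facility location problem. *Inf. Comput.*, 222:45–58, 2013.

[13] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[14] D. B. Shmoys, É. Tardos, and K. Aardal. Approximation algorithms for facility location problems. In *STOC*, pages 265–274, 1997.

[15] A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, pages 588–597, 2001.
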